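\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Second-order differential stability of convex optimal control problems for almost every noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} A convex optimal control problem with a linear state equation is studied as a function of the initial state and of an additive noise in $L^p$ which acts in all state directions. The cost is quadratically coercive in the control and may be nonsmooth. Pointwise control, state, mixed and terminal constraints are allowed under a Slater-type condition. Suppose that $2<p<\infty$ and that the running cost is strongly convex in the control. We prove that, outside a Haar null set of parameters, the optimal value function has a second-order Fr\'echet expansion, and its subdifferential and the optimal control are Fr\'echet differentiable. Without strong convexity, the assertions on the value function and its subdifferential hold for almost every pair formed by a parameter and a linear term in the cost. Examples show that both results fail for $p\le2$, that Haar null sets cannot be replaced by Gaussian null sets in the first result, and that convexity and continuity in the uniform norm alone do not give such an expansion.
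\end{quote}

\section{Introduction}

The interpretation of the adjoint variable as a derivative of the optimal cost goes back to the beginnings of optimal control, where it links the maximum principle with dynamic programming. For convex problems, Rockafellar \cite{R72} developed it into a duality theory which needs no smoothness and covers state constraints.

\medskip
An, Yao and Yen \cite{AYY}, continuing work of Thuy and Toan \cite{TT}, regarded the optimal value $V$ of a convex control problem as a function of the initial state $\alpha\in\R^n$ and of a noise $\theta\in L^p$ in the state equation. For continuously differentiable data they computed $\partial V(\alpha,\theta)$ from the adjoint equation and found that it has at most one element. This describes the first-order change of the value. How the subgradient and the optimal control respond to the noise is a question of second order.

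\medskip
For constrained problems this question is usually studied at a given parameter under regularity assumptions. These include smooth data, linear independence of the active constraints, and either first-order state constraints or a finite junction structure; see \cite{BH,DH,Mal}. When the parameter is finite-dimensional, convexity offers another way. By Alexandrov's theorem, the value function has a second-order expansion almost everywhere in the interior of its domain, whatever the constraints are.

\medskip
A noise is an infinite-dimensional parameter, and there Alexandrov's theorem breaks down; see Borwein and Noll \cite{BN}. The convex function $\sum_i\max\{x_i,0\}^2$ has no second-order Fr\'echet expansion at any point of $\ell^2$. Composing it with a surjection gives such a function on every $L^p$, $1<p<\infty$. The positive results known to us are of a weaker kind. Mignot \cite{Mig} obtained G\^ateaux and conical derivatives of Lipschitz solution maps. Bogachev and Goldys \cite{BG} studied second derivatives of convex functions along the Cameron--Martin space of a Gaussian measure. Recently, Wang \cite{Wang} characterized the separable Banach spaces on which every continuous convex function has a second-order G\^ateaux expansion on a dense set.

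\medskip
We show that value functions of control problems behave much better than general convex functions. Our standing assumptions are that the noise acts in all state directions and does not enter the cost, that the cost is convex and quadratically coercive in the control, and that the constraints are pointwise in time. We consider the open set of parameters satisfying a Slater-type condition. ``Almost every'' means outside a Haar null set. For $2<p<\infty$ we prove the following.
\begin{itemize}
\item If the running cost is strongly convex in the control, then $V$ has a second-order \emph{Fr\'echet} expansion on $\R^n\times L^p$ at almost every such parameter. There the subdifferential, the optimal control and the optimal trajectory are Fr\'echet differentiable (Theorem~\ref{T1}).
\item Without strong convexity, add a term $\int_0^1\eta\cdot u\,dt$ to the cost. Then the assertions on $V$ and $\partial V$ hold for almost every triple $(\alpha,\theta,\eta)$ (Theorem~\ref{T2}).
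\end{itemize}
Nothing is assumed about smoothness, independence of constraints, their orders, strict complementarity or junction times. Both theorems are false for $1\le p\le2$. In contrast to \cite{AYY}, we allow state and mixed constraints, but we do not treat non-pointwise sets of controls.

\medskip
The proof expands the noise in the Haar system. A one-dimensional maximal inequality bounds each coefficient of the increment of the adjoint arc. These bounds just fail to be summable over the scales, and Example~\ref{E3} shows that convexity cannot close the gap. The missing decay comes from the control problem. The difference of two adjoint arcs must often return close to an earlier value. Between two such times we can exchange one multiplier for the other at a small cost, and this forces most coefficients to be small.

\medskip
Section 2 describes the problem and collects the tools. The two theorems are proved in Section 3. Section 4 contains three examples which mark their limits.

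\section{Preliminaries}

Let $1\le p<\infty$ and $1/p+1/q=1$. Put
\begin{gather*}
W=\R^n\times L^p([0,1],\R^{m'}),\qquad U=L^2([0,1],\R^m),\\
X=W^{1,p}([0,1],\R^n),\qquad \cC=C([0,1],\R^n).
\end{gather*}
The norm of $X$ is $\|h\|=|h(0)|+\|\dot h\|_p$, so that $\|h\|_\infty\le\|h\|$. Given $\omega=(\alpha,\theta)\in W$ and $\eta\in U$, consider the problem: \emph{minimize
\begin{equation}\label{cost}
g(x(1))+\int_0^1\big[L(t,x(t),u(t))+\eta(t)\cdot u(t)\big]dt
\end{equation}
over $u\in U$, subject to}
\begin{equation}\label{state}
\dot x(t)=A(t)x(t)+B(t)u(t)+C(t)\theta(t)\ \text{ a.e.},\qquad x(0)=\alpha .
\end{equation}
Its optimal value is denoted by $V(\omega,\eta)$. We use the following assumptions.
\begin{description}
\item[(A1)] The matrix functions $A,B,C$ are measurable and essentially bounded. There is $c_0>0$ with $|C^T(t)v|\ge c_0|v|$ for a.e.\ $t$ and all $v\in\R^n$.
\item[(A2)] The functions $g$ and $L(t,\cdot,\cdot)$ are proper, convex and lower semicontinuous, with values in $\R\cup\{+\infty\}$, and $L$ is Lebesgue--Borel measurable. For some $c_1>0$ and some nonnegative $c_2\in L^1$,
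$$L(t,x,u)\ge c_1|u|^2-c_2(t)(1+|x|).$$
\item[(A3)] There is $\rho>0$ such that $L(t,x,u)-\frac\rho2|u|^2$ is convex in $(x,u)$ for a.e.\ $t$.
\end{description}
Assumptions (A1) and (A2) are in force throughout; (A3) is used only where stated. The condition on $C$ is assumption (A5) of \cite{AYY}. Constraints are expressed by infinite values of $L$ and $g$. In particular, (A2) admits linear costs with bounded control sets.

\medskip
We first simplify the state equation. Let $\dot\Phi=A\Phi$, $\Phi(0)=\mathrm{Id}$, and use $\Phi^{-1}x$ as the new state. The new data $\Phi^{-1}B$, $L(t,\Phi(t)\cdot,\cdot)$ and $g(\Phi(1)\cdot)$ satisfy the same assumptions, and we call them $B$, $L$ and $g$ again. Put
$$Su=\int_0^{(\cdot)}Bu\,dt,\qquad \cT(\alpha,\theta)=\alpha+\int_0^{(\cdot)}\Phi^{-1}C\theta\,dt,\qquad \cJ(x,u)=g(x(1))+\int_0^1L(t,x,u)\,dt .$$
By (A1), the operator $\cT:W\to X$ has the bounded right inverse $w\mapsto(w(0),C^T(CC^T)^{-1}\Phi\dot w)$. We have $V(\omega,\eta)=F(\cT\omega,\eta)$, where
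\begin{equation}\label{F}
F(w,\eta)=\inf_{u\in U}\big\{\cJ(w+Su,u)+\la\eta,u\ra\big\},\qquad w\in\cC .
\end{equation}
The function $F$ is convex in $w$ and concave in $\eta$. The set $\{w\in\cC\mid F(w,\eta)<\infty\}$ does not depend on $\eta$. Let $\cD$ be its interior in $\cC$.

\medskip
We call $\omega$ \emph{regular} if $\cT\omega\in\cD$. The regular parameters form an open set $W_0\subset W$. The following Slater condition implies regularity: \eqref{state} has a solution $(\hat x,\hat u)$ such that $g$ is finite near $\hat x(1)$ and, for some $\delta>0$, the function $\sup_{|\xi|\le\delta}L(t,\hat x(t)+\xi,\hat u(t))$ has an integrable majorant.

\begin{lemma}\label{basic}
The infimum in \eqref{F} is attained whenever it is less than $+\infty$. For each $\hat w\in\cD$ there is $\delta>0$ with the following property. The ball $\cO'=\{w\mid\|w-\hat w\|_\infty<2\delta\}$ lies in $\cD$, and for each ball $U_0\subset U$ there is $\Lambda$ such that, on $\cO'\times U_0$, the function $F$ is $\Lambda$-Lipschitz in each variable and all optimal controls satisfy $\|u\|_2\le\Lambda$.
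\end{lemma}

\begin{proof}
By Fatou's lemma, the convex functional $\cJ$ is lower semicontinuous on $\cC\times U$, hence weakly so. Since $g$ has an affine minorant,
$$\cJ(w+Su,u)\ge c_1\|u\|_2^2-c(1+\|w\|_\infty+\|u\|_2).$$
This gives the existence of optimal controls and the lower semicontinuity of $F(\cdot,0)$. So $F(\cdot,0)$ is continuous on $\cD$, and it is bounded on a ball of some radius $3\delta$ about $\hat w$. The optimal controls for $\eta=0$ are bounded on that ball. Hence $F$ is bounded there for $\eta\in U_0$, and so are the optimal controls. The Lipschitz property in $\eta$ follows from the bound on the controls. The one in $w$ follows from convexity.
\end{proof}

A Borel set $N$ in a separable Banach space is \emph{Haar null} if there is a random vector $Z$ with $\PP(z_0+Z\in N)=0$ for every point $z_0$. Subsets of such sets are also called Haar null. They have empty interior, their class is closed under countable unions, and in finite dimensions they are the Lebesgue null sets; see \cite[Chapter~6]{BL} and \cite{HSY}.

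\medskip
A function $f$ on a Banach space has a \emph{second-order Fr\'echet expansion} at $w$ if there are a continuous linear functional $\nabla f(w)$ and a bounded symmetric operator $Q$ into the dual space such that
\begin{equation}\label{exp}
f(w+h)=f(w)+\la\nabla f(w),h\ra+\tfrac12\la Qh,h\ra+o(\|h\|^2)\qquad(h\to0).
\end{equation}
For a continuous function on a separable space, the set of such points is Borel. Indeed, the two coefficients are limits of difference quotients, and their algebraic properties, their boundedness and the remainder estimate can all be tested on a countable dense rational subspace. The same reasoning applies to Fr\'echet differentiability, and to functions which depend continuously on a further variable such as $\eta$.

\begin{lemma}\label{conseq}
Let $1<p<\infty$, and let $f=V(\cdot,\eta)$ have the expansion \eqref{exp} at $\omega\in W_0$. Then $\partial f(\omega)=\{\nabla f(\omega)\}$, the operator $Q$ is positive semidefinite and compact, and
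\begin{equation}\label{subexp}
\sup\big\{\|\omega^*-\nabla f(\omega)-Qh\|\ \big|\ \omega^*\in\partial f(\omega+h)\big\}=o(\|h\|).
\end{equation}
\end{lemma}

\begin{proof}
The first assertion and the semidefiniteness follow from convexity. Insert \eqref{exp} into $\la\omega^*,k\ra\le f(\omega+h+k)-f(\omega+h)$, where $\|k\|=s\|h\|$. This bounds the left side of \eqref{subexp} by $(s\|Q\|/2+o(1))\|h\|$ for each $s>0$, which proves \eqref{subexp}.

Let $h_i\to0$ weakly. As $\cT:W\to\cC$ is compact, $f(\omega+sh_i)\to f(\omega)$ for each $s$. Letting $s\to0$ in \eqref{exp}, we get $\la Qh_i,h_i\ra\to0$. Since $\|Qh\|^2\le\|Q\|\la Qh,h\ra$ and $W$ is reflexive, $Q$ is compact.
\end{proof}

Three classical theorems will be used.
\begin{itemize}
\item \emph{Alexandrov} \cite[Section~6.4]{EG}. A finite convex function on a Euclidean space has a second-order expansion almost everywhere.
\item \emph{Stepanov} (see \cite{Bon} for vector values). A map $f$ from an open subset of a Euclidean space into a Hilbert space is differentiable at almost every point $w$ at which $\|f(w+h)-f(w)\|=O(|h|)$.
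\item \emph{Hardy--Littlewood}. If $\pi$ is a finite positive measure on $\R$, then the set where $\sup_{s>0}\pi((t-s,t+s))/(2s)>\lambda$ has length at most $2\pi(\R)/\lambda$.
\end{itemize}

\section{The main results}

When $\eta$ is fixed we write $F(w)$ for $F(w,\eta)$. Subgradients of $F$ are taken in $\cC^*$, so they are $\R^n$-valued measures on $[0,1]$. They exist at every point of $\cD$. For such a measure $\mu$ and for $k\in X$,
\begin{equation}\label{parts}
\la\mu,k\ra=\mu([0,1])\cdot k(0)+\int_0^1\mu((t,1])\cdot\dot k(t)\,dt .
\end{equation}
The same formula holds for every absolutely continuous $k$. Up to sign, $t\mapsto\mu((t,1])$ is the adjoint arc.

\medskip
The theorems rest on four lemmas. The first one cuts the difference of two subgradients at two times. Its starting point is the local character of subgradients of integral functionals, which goes back to Rockafellar \cite{R71}.

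\begin{lemma}\label{cut}
Let $w,w'\in\cD$, $\mu\in\partial F(w)$ and $\mu'\in\partial F(w')$. Let $u,u'$ be optimal for $w,w'$. Put
$$\nu=\mu'-\mu,\quad z(t)=\nu((t,1]),\quad\kappa=\la\nu,w'-w\ra,\quad R(k)=F(w+k)-F(w)-\la\mu,k\ra .$$
There is a nonnegative measure $\cE$ on $[0,1]$, of mass at most $\kappa$, with the following property. If $v$ is optimal for $w+k\in\cD$, $\sigma=S(v-u)$ and $0\le a<b\le1$, then
\begin{equation}\label{cutineq}
\int_{(a,b]}k\cdot d\nu\le R(k)+\cE((a,b])+z(b)\cdot\sigma(b)-z(a)\cdot\sigma(a).
\end{equation}
Under {\rm(A3)} one has in addition
\begin{equation}\label{strong}
\tfrac\rho2\|v-u\|_2^2\le R(k),\qquad\tfrac\rho2\|u'-u\|_2^2\le\kappa .
\end{equation}
\end{lemma}

\begin{proof}
Let $x=w+Su$ and $y(t)=\mu((t,1])$. With each pair $(\tilde x,v)\in\cC\times U$ for which $\cJ$ is finite we associate the finite signed measure
\begin{align*}
\Gamma(\tilde x,v)={}&\big[L(t,\tilde x,v)-L(t,x,u)+(\eta+B^Ty)\cdot(v-u)\big]dt\\
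&+\big[g(\tilde x(1))-g(x(1))\big]\delta_1-(\tilde x-x)\cdot d\mu ,
\end{align*}
where $\delta_1$ is the unit mass at $1$. Write $\tilde x=w+k+Sv$. By \eqref{parts},
\begin{equation}\label{mass}
\Gamma(\tilde x,v)([0,1])=\cJ(\tilde x,v)+\la\eta,v\ra-F(w)-\la\mu,k\ra\ge R(k)\ge0 .
\end{equation}
The first inequality is an equality if $v$ is optimal for $w+k$.

Let $\chi:[0,1]\to[0,1]$ be continuous, and apply \eqref{mass} to the pair $(1-\chi)(x,u)+\chi(\tilde x,v)$. By the convexity of $L$ and $g$, the resulting mass is at most $\int\chi\,d\Gamma(\tilde x,v)$. As $\chi$ is arbitrary, $\Gamma(\tilde x,v)$ is a nonnegative measure.

Define $\Gamma'\ge0$ in the same way from $(w',u',\mu')$, and put $\cE=\Gamma'(x,u)$. By \eqref{mass}, its mass is
$$F(w)-F(w')-\la\mu',w-w'\ra=\kappa-R(w'-w)\le\kappa .$$
In particular, $R(w'-w)\le\kappa$. The definitions give
$$\Gamma'(\tilde x,v)-\cE=\Gamma(\tilde x,v)+z\cdot B(v-u)\,dt-(\tilde x-x)\cdot d\nu .$$
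Now let $v$ be optimal for $w+k$, so that $\tilde x-x=k+\sigma$. Evaluate the last identity on $(a,b]$. Using $\Gamma'\ge0$ and $\Gamma(\tilde x,v)((a,b])\le R(k)$, we obtain
$$\int_{(a,b]}(k+\sigma)\cdot d\nu-\int_a^bz\cdot\dot\sigma\,dt\le R(k)+\cE((a,b]).$$
Since $dz=-d\nu$ on $(a,b]$, an integration by parts yields \eqref{cutineq}.

Under (A3), the mass in \eqref{mass} remains a convex function of $(\tilde x,v)$ after subtracting $\frac\rho2\|v-u\|_2^2$. The mass attains its minimum $0$ at $(x,u)$, so it is at least $\frac\rho2\|v-u\|_2^2$. This proves \eqref{strong}.
\end{proof}

For a convex function $\varphi$ of one variable, put
$$\mathfrak m\varphi(t)=\sup_{0<s\le1}\frac{\varphi(t+s)+\varphi(t-s)-2\varphi(t)}{s^2}.$$
Part (ii) of the next lemma uses the proximal parametrization of a convex function, a device familiar from proofs of Alexandrov's theorem \cite{Mig}.

\begin{lemma}\label{max}
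Let $\xi$ and $\tau$ be independent, where $\xi$ has the density $\frac12e^{-|t|}$ and $\tau$ is uniform on $[-1,1]$. The following hold with an absolute constant $c$.

{\rm(i)} If $\varphi:\R\to\R$ is convex and Lipschitz, then $\PP(\mathfrak m\varphi(\xi)>\lambda)\le c\,\EE|\varphi'(\xi)|/\lambda$.

{\rm(ii)} Let $f:\R\times[-2,2]\to\R$ be Lipschitz, convex in the first variable, and concave and $\ell$-Lipschitz in the second. Write $f_1,f_2$ for its partial derivatives at $(\xi,\tau)$, which exist almost surely. Let $K,K'>0$. The probability that $|f_1|\le K$ while the assertion
\begin{equation}\label{saddle}
f(\xi+s,\tau+s')\ge f(\xi,\tau)+sf_1+s'f_2-Ks^2-K's'^2\qquad(s\in\R,\ |s'|\le1)
\end{equation}
is false does not exceed $c\,\ell/K'$.
\end{lemma}

\begin{proof}
(i) The numerator in $\mathfrak m\varphi(t)$ is at most $s\,\varphi''((t-s,t+s))$. The Hardy--Littlewood theorem gives
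\begin{equation}\label{HL}
|\{t\in[a,b]\mid\mathfrak m\varphi(t)>\lambda\}|\le4\,\varphi''((a-1,b+1))/\lambda .
\end{equation}
Since $\varphi'$ is monotone, $\varphi''((a-1,a+2))\le\int_{a-2}^{a+3}|\varphi'|\,dt$. Take $b=a+1$, multiply by $e^{-|a|}$ and sum over the integers $a$.

(ii) Put $\phi(y,\tau)=\min_{t}\{f(t,\tau)+K(t-y)^2\}$. The minimizer $P_\tau(y)$ is a $1$-Lipschitz function of $y$. The function $\phi(y,\cdot)$ is concave and $\ell$-Lipschitz. Let $N_\tau$ be the set of those $y$ for which $\mathfrak m(-\phi(y,\cdot))(\tau)>K'$. By \eqref{HL}, $\PP(y\in N_\tau)\le c\,\ell/K'$ for each $y$.

Let $y=\xi+f_1/(2K)$, so that $P_\tau(y)=\xi$. We have $\phi(y,\cdot)\le f(\xi,\cdot)+K(\xi-y)^2$, with equality at $\tau$. Hence $f_2$ is a supergradient of $\phi(y,\cdot)$ at $\tau$. If $y\notin N_\tau$, then
$$\phi(y,\tau+s')\ge2\phi(y,\tau)-\phi(y,\tau-s')-K's'^2\ge\phi(y,\tau)+s'f_2-K's'^2 .$$
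The left side is at most $f(\xi+s,\tau+s')+K(\xi+s-y)^2$, and \eqref{saddle} follows.

Thus, for fixed $\tau$, the exceptional values $\xi\in[a,a+1]$ lie in $P_\tau(N_\tau\cap[a-1,a+2])$. The length of this set is at most $|N_\tau\cap[a-1,a+2]|$, whose mean over $\tau$ is at most $3c\,\ell/K'$. Sum over $a$ as in (i).
\end{proof}

For the rest of this section let $2<p<\infty$, and fix $\gamma\in(q/2,1)$. We now construct the random perturbations. Random wavelet series are a known way of proving that a set of functions is Haar null; see \cite{FJ}.

\medskip
A dyadic interval of \emph{level} $j\ge0$ is one of the $2^j$ half-open intervals of length $2^{-j}$ which partition $[0,1)$. An \emph{index} of level $j$ is a pair $(I,i)$, where $I$ is such an interval and $1\le i\le n$. Let $\psi_I$ be the symmetric tent function of height $1$ with base $I$. Put $\psi_{I,i}=\psi_Ie_i$, where $e_1,\dots,e_n$ is the standard basis of $\R^n$. Let $X_j\subset X$ consist of the functions which are affine on each interval of level $j$. Interpolation at the grid points defines a projection $\Pi_j:X\to X_j$ of norm $1$.

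\medskip
Fix $\hat w$ and $\delta$ as in Lemma~\ref{basic}, and put
$$\cO=\{w\mid\|w-\hat w\|_\infty<\delta\},\qquad s_j=\delta\,2^{-j}(j+1)^{-2},\qquad s'_j=(j+1)^{-2}.$$
Define
\begin{equation}\label{probe}
Z(t)=\sum_{i=1}^n(\xi_i+\xi'_it)e_i+\sum_{j\ge0}s_j\sum_{(I,i)}\xi_{I,i}\psi_{I,i}(t),\qquad
Y=B^T\sum_{j\ge0}s'_j\sum_{(I,i)}\tau_{I,i}\mathbf 1_Ie_i .
\end{equation}
Here and below, $\sum_{(I,i)}$ runs over the indices of level $j$. All coefficients are independent. Those denoted by $\xi$ or $\xi'$ are distributed as $\xi$ in Lemma~\ref{max}, and the others as $\tau$. The part of $Z$ of level $j$ has expected norm $O((j+1)^{-2})$, so the series converges in $X$ almost surely. The series for $Y$ converges in $L^\infty$.

\medskip
Fix arbitrary $w_0\in X$ and $\eta_0\in U$, and let $w=w_0+Z$. We treat two cases together:
\begin{center}
(a) assumption (A3) holds and $\eta=\eta_0$;\qquad(b) $\eta=\eta_0+Y$.
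\end{center}
Let $U_0$ be an open ball containing $\eta_0+Y$ for all values $\tau_{I,i}\in[-2,2]$. Take $\Lambda$ from Lemma~\ref{basic}, and put
$$\widetilde F(w',\eta')=\inf_{w''\in\cO'}\{F(w'',\eta')+\Lambda\|w'-w''\|_\infty\},\qquad(w',\eta')\in\cC\times U_0 .$$
This function is convex in $w'$, concave in $\eta'$ and $\Lambda$-Lipschitz in each variable. It coincides with $F$ on $\cO'\times U_0$. For an index of level $j$ let
$$M_{I,i}=\sup_{0<s\le s_j}\frac{\widetilde F(w+s\psi_{I,i},\eta)+\widetilde F(w-s\psi_{I,i},\eta)-2\widetilde F(w,\eta)}{s^2}.$$
When $w\in\cO$, we fix $\mu\in\partial F(w)$ and an optimal control $u$, and define $R$ as in Lemma~\ref{cut}. Since $R\ge0$,
\begin{equation}\label{RM}
R(s\psi_{I,i})\le M_{I,i}\,s^2\qquad(|s|\le s_j).
\end{equation}

At level $j$ we use the number $\eps=\eps_j$ defined by
$$\eps^{4n+2}=2^{-j/16}.$$
The dyadic intervals of level $j'=\lfloor j/2\rfloor$ are called \emph{blocks}. Let $w\in\cO$, and let $J$ be the block containing $I$. The index $(I,i)$ is \emph{good} if $M_{I,i}\le1/\eps$ and there is a measurable set $G\subset J$, with $|J\setminus G|\le\eps^{4n+1}|J|$, having the following property. Whenever $|s|\le s_j$ and $v$ is optimal for $w+s\psi_{I,i}$, the function $\sigma=S(v-u)$ satisfies
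\begin{equation}\label{good}
|\sigma(a)|\le\eps^{-2}|s|,\qquad|\sigma(b)-\sigma(a)|\le\eps^2|s|\qquad(a,b\in G).
\end{equation}
Thus the change of the control contributes an almost constant displacement on most of the block, and so it cannot cancel the tent.

\begin{lemma}\label{random}
In both cases {\rm(a)} and {\rm(b)}, the following hold almost surely on the event $w\in\cO$.

{\rm(i)} For each $j$, the restriction of $F(\cdot,\eta)$ to $w+X_j$ has a second-order expansion at $w$.

{\rm(ii)} $\sup_j\,(j+1)^{-4}\,2^{-j}\sum_{(I,i)}M_{I,i}^\gamma<\infty$.

{\rm(iii)} For all large $j$, at most $\eps^{1/2}2^j$ indices of level $j$ are not good.
\end{lemma}

\begin{proof}
In this proof the constants $c$ are deterministic and do not depend on the indices or levels.

(i) Condition on all the coefficients except those of the part of $Z$ lying in $X_j$. The latter have a joint density, so Alexandrov's theorem applies to $\widetilde F$.

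(ii) Almost surely $\widetilde F(\cdot,\eta)$ has a derivative $D_{I,i}$ at $w$ along each $\psi_{I,i}$. It equals the value on $\psi_{I,i}$ of any subgradient. Tents of one level do not overlap, so
\begin{equation}\label{BV}
\sum_{(I,i)}|D_{I,i}|\le n\Lambda .
\end{equation}
Lemma~\ref{max}(i), applied in the variable $\xi_{I,i}$, gives $\PP(M_{I,i}>\lambda)\le c\,\EE|D_{I,i}|/(s_j\lambda)$. Hence
\begin{equation}\label{weak}
2^{-j}\sum_{(I,i)}\PP(M_{I,i}>\lambda)\le c\,(j+1)^2/\lambda\qquad(\lambda>0).
\end{equation}
The left side is also at most $n$. As $\gamma<1$, integration in $\lambda$ yields $2^{-j}\sum_{(I,i)}\EE M_{I,i}^\gamma\le c(j+1)^2$. So the sum over $j$ of the quantities in (ii) has finite expectation.

(iii) We shall show that, for large $j$, the number of indices which are not good is bounded by a random variable with mean at most $c(j+1)^2\eps\,2^j$. Since $\sum_j(j+1)^2\eps_j^{1/2}<\infty$, assertion (iii) then follows from Markov's inequality and the Borel--Cantelli lemma. By \eqref{BV} and \eqref{weak}, it suffices to consider the indices with
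\begin{equation}\label{mild}
M_{I,i}\le1/\eps,\qquad|D_{I,i}|\le s_j/\eps .
\end{equation}
Let $s$, $v$ and $\sigma$ be as in the definition of a good index.

\emph{Case} (a). By \eqref{strong} and \eqref{RM}, $\|\dot\sigma\|_2\le c\,\eps^{-1/2}|s|$. Also $\sigma(0)=0$ and $|J|^{1/2}\le2\eps^{4n+2}$. Therefore \eqref{good} holds with $G=J$ for large $j$.

\emph{Case} (b). Let $(I',i')$ be an index of any level $l$. Condition on the other coefficients and regard $\widetilde F(w,\eta)$ as a function of $(\xi_{I,i},\tau_{I',i'})$. We apply Lemma~\ref{max}(ii) with
$$\ell=c\,s'_l\,2^{-l/2},\qquad K=s_j^2/\eps,\qquad K'=2^{-l/4}(s'_l)^2/\eps .$$
Say that $I'$ \emph{fails} for $(I,i)$ if the exceptional event of that lemma occurs for some $i'$. Then
\begin{equation}\label{fail}
\PP(I'\text{ fails for }(I,i))\le c\,\eps\,(l+1)^22^{-l/4}\le c\,\eps\,2^{-l/8}.
\end{equation}

Suppose that $w\in\cO$, that \eqref{mild} holds and that $I'$ does not fail. We claim that
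\begin{equation}\label{incr}
\Big|\int_{I'}\dot\sigma\,dt\Big|\le c\,\eps^{-1}2^{-l/8}|s| .
\end{equation}
Put $\zeta=B^T\mathbf 1_{I'}e_{i'}$. The control $u$ is a supergradient of $F(w,\cdot)$ at $\eta$, so the partial derivatives in Lemma~\ref{max}(ii) are $s_j\la\mu,\psi_{I,i}\ra$ and $s'_l\la\zeta,u\ra$. The first has modulus at most $K$ by \eqref{mild}. For $|s'|\le s'_l$, inequality \eqref{saddle} becomes
$$F(w+s\psi_{I,i},\eta+s'\zeta)\ge F(w,\eta)+s\la\mu,\psi_{I,i}\ra+s'\la\zeta,u\ra-\eps^{-1}\big(s^2+2^{-l/4}s'^2\big).$$
The left side is at most $F(w+s\psi_{I,i},\eta)+s'\la\zeta,v\ra$. Together with \eqref{RM}, this gives
$$-s'\la\zeta,v-u\ra\le\eps^{-1}\big(2s^2+2^{-l/4}s'^2\big)\qquad(|s'|\le s'_l).$$
Here $\la\zeta,v-u\ra$ is component $i'$ of the integral in \eqref{incr}. If $s=0$, let $s'\to0$. If $0<2^{l/8}|s|\le s'_l$, take $s'=\pm2^{l/8}|s|$. In the remaining case the bound $\|v-u\|_2\le2\Lambda$ gives
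$$|\la\zeta,v-u\ra|\le c\,2^{-l/2}\le c\,(l+1)^22^{-3l/8}|s|\le c\,2^{-l/8}|s| .$$
This proves \eqref{incr}.

The binary expansion of $t\in[0,1)$ represents $[0,t)$ as a disjoint union of sets $I_l(t)$, $l\ge1$, each of which is empty or a dyadic interval of level $l$. For $t\in J$ and $l\le j'$, the set $I_l(t)$ does not depend on $t$. By \eqref{fail}, the probability that one of these intervals fails is at most $c\eps$. Let $G$ be the set of $t\in J$ for which no $I_l(t)$ with $l>j'$ fails. Then
$$\EE|J\setminus G|\le c\,2^{-j'/8}|J|\le c\,\eps^{4n+2}|J| .$$
Hence $|J\setminus G|\le\eps^{4n+1}|J|$ except with probability $c\eps$. Outside these two exceptional events, summation of \eqref{incr} gives, for $a,b\in G$,
$$|\sigma(a)|\le c\,\eps^{-1}|s|,\qquad|\sigma(b)-\sigma(a)|\le c\,\eps^{-1}2^{-j'/8}|s|\le c\,\eps^{4n+1}|s| .$$
For large $j$ this implies \eqref{good}.
\end{proof}

The last lemma is deterministic. It says that the increments of the subdifferential are of first order and that their components on fine scales decay geometrically.

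\begin{lemma}\label{key}
Let $w\in\cO\cap X$ and $\eta$ have properties {\rm(i)--(iii)} of Lemma~\ref{random}. There are $c,\beta>0$ such that
\begin{equation}\label{keyest}
\|\mu'-\mu\|_{X^*}\le c\|h\|,\qquad|\la\mu'-\mu,k-\Pi_jk\ra|\le c\,2^{-\beta j}\|h\|\,\|k\|
\end{equation}
for all $j\ge0$, all $h,k\in X$ with $w+h\in\cO$, and all $\mu'\in\partial F(w+h)$.
\end{lemma}

\begin{proof}
The constants, and the meaning of ``large $j$'', may now depend on $(w,\eta)$. They do not depend on $h$ or $\mu'$. Use the notation of Lemma~\ref{cut} with $w'=w+h$, and put
$$d_{I,i}=\la\nu,\psi_{I,i}\ra,\qquad r=\max\{\kappa^{1/2},\|\nu\|_{X^*}\}.$$
We may assume $r>0$. By \eqref{parts}, $\|z\|_1\le\|z\|_q\le r$. Also $\cE([0,1])\le r^2$. As in \eqref{BV},
\begin{equation}\label{dBV}
\sum_{(I,i)}|d_{I,i}|\le2n\Lambda .
\end{equation}
Adding the subgradient inequalities for $\mu'$ and $\mu$, we find
\begin{equation}\label{epssub}
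\la\nu,k\ra\le R(k)+\kappa\qquad(k\in\cC).
\end{equation}

\emph{Step 1} (a bound without decay). Write $d=d_{I,i}$ and $M=M_{I,i}$. By \eqref{RM} and \eqref{epssub}, $sd\le Ms^2+\kappa$ for $|s|\le s_j$. If $0<|d|\le2Ms_j$, take $s=d/(2M)$. If $|d|>2Ms_j$, take $s=s_j\operatorname{sign}d$. In all cases
$$d^2\le4M\kappa+2\kappa|d|/s_j .$$
Raise this to the power $\gamma$ and sum. Property (ii), inequality \eqref{dBV} and Jensen's inequality give
\begin{equation}\label{crude}
2^{-j}\sum_{(I,i)}|d_{I,i}|^{2\gamma}\le c\,(j+1)^4r^{2\gamma}.
\end{equation}

\emph{Step 2} (most coefficients are small). We claim that, for large $j$,
\begin{equation}\label{most}
|d_{I,i}|\le4\eps r\quad\text{for all but at most }c\,\eps^{1/2}2^j\text{ indices of level }j .
\end{equation}
If $r\ge2^{-j}\eps^{-3/2}$, this follows from \eqref{dBV}. So suppose that $r<2^{-j}\eps^{-3/2}$. Then $\eps^2r\le s_j$ for large $j$.

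Partition the closed ball of radius $r/\eps$ about $0$ in $\R^n$ into at most $c\,\eps^{-4n}$ Borel sets of diameter at most $\eps^3r$. In each block $J$, their preimages under $z$ will be called \emph{classes}. Since $\|z\|_1\le r$, the times belonging to no class have total length at most $\eps$.

Call a time $t$ in a class $T\subset J$ \emph{central} if the parts of $T$ to the left and to the right of $t$ both have length at least $2\eps^{4n+1}|J|$. The other times of $T$ have length at most $4\eps^{4n+1}|J|$. Summing over the classes and blocks, we see that all times outside a set of length $c\eps$ are central. Therefore at most $c\eps2^j$ intervals of level $j$ contain no central time.

There are at most $\eps^{-3}$ blocks with $\cE(J)>\eps^3r^2$, and their total length is at most $\eps$ for large $j$. In view of property (iii), it remains to estimate $d_{I,i}$ when $(I,i)$ is good, $I$ contains a central time, and the block $J\supset I$ satisfies $\cE(J)\le\eps^3r^2$.

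Let $T$ be the class of that central time. We have $|I|<\eps^{4n+1}|J|$. So on each side of $I$ the set $T$ has length greater than $\eps^{4n+1}|J|$, and hence meets $G$. Choose $a,b\in T\cap G$ with $a$ to the left and $b$ to the right of $I$. For $|s|\le s_j$, the bounds \eqref{good} give
$$z(b)\cdot\sigma(b)-z(a)\cdot\sigma(a)=z(b)\cdot\big(\sigma(b)-\sigma(a)\big)+\big(z(b)-z(a)\big)\cdot\sigma(a)\le2\eps r|s| .$$
Now \eqref{cutineq} with $k=s\psi_{I,i}$ yields
$$s\,d_{I,i}\le s^2/\eps+\eps^3r^2+2\eps r|s| .$$
Taking $s=\pm\eps^2r$, we obtain $|d_{I,i}|\le4\eps r$. This proves \eqref{most}.

\emph{Step 3} (summation over the levels). Recall that $q<2\gamma$. Apply H\"older's inequality and \eqref{crude} to the exceptional indices in \eqref{most}. For some $\beta>0$ and all large $j$,
\begin{equation}\label{decay}
2^{-j}\sum_{(I,i)}|d_{I,i}|^q\le n(4\eps r)^q+c\,\eps^{(1-q/(2\gamma))/2}(j+1)^4r^q\le\big(c\,2^{-\beta j}r\big)^q .
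\end{equation}
For $k\in X$ write $\Pi_{j+1}k-\Pi_jk=2^{-j}\sum_{(I,i)}k_{I,i}\psi_{I,i}$. This function has norm at most $2\|k\|$, and $|\dot\psi_I|=2^{j+1}$ on $I$. Thus $2^{-j}\sum_{(I,i)}|k_{I,i}|^p\le c\|k\|^p$. By \eqref{decay} and H\"older's inequality,
$$|\la\nu,\Pi_{j+1}k-\Pi_jk\ra|\le c\,2^{-\beta j}r\|k\| .$$
Since $\Pi_jk\to k$ uniformly, it follows that, for large $j$,
\begin{equation}\label{tail}
|\la\nu,k-\Pi_jk\ra|\le c\,2^{-\beta j}r\|k\| .
\end{equation}

Fix such a $j$ with $c\,2^{-\beta j}\le1/2$. By property (i), $R(k)\le c\|k\|^2$ for small $k\in X_j$. Use \eqref{epssub} with $\|k\|$ a small fixed multiple of $\kappa^{1/2}$; this is possible because $\kappa\le4\Lambda\delta$. (If $\kappa=0$, let $k\to0$.) We get $|\la\nu,k\ra|\le c\,\kappa^{1/2}\|k\|$ on $X_j$. Together with \eqref{tail}, this gives $\|\nu\|_{X^*}\le c\,\kappa^{1/2}+r/2$, and so $r\le c\,\kappa^{1/2}$. On the other hand, $\kappa=\la\nu,h\ra\le r\|h\|$. Hence $r\le c\|h\|$. This is the first estimate in \eqref{keyest}. The second follows from \eqref{tail} for large $j$, and from the first for the finitely many other $j$.
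\end{proof}

The two stability theorems can now be stated and proved.

\begin{theorem}\label{T1}
Suppose that {\rm(A1)--(A3)} hold and $2<p<\infty$. Fix $\eta\in U$, for instance $\eta=0$. There is a Haar null set $N\subset W$ such that the following are true at every $\omega\in W_0\setminus N$.

{\rm(i)} The function $V(\cdot,\eta)$ has a second-order Fr\'echet expansion at $\omega$, with a compact positive semidefinite operator $Q:W\to W^*$.

{\rm(ii)} Its subdifferential at $\omega$ is a singleton and is Fr\'echet differentiable there in the sense of \eqref{subexp}.

{\rm(iii)} The unique solution $(x,u)$ of \eqref{cost}--\eqref{state}, as a map from $W_0$ into $W^{1,2}\times L^2$, is Fr\'echet differentiable at $\omega$.
\end{theorem}

\begin{proof}
We are in case (a). Let $w=w_0+Z\in\cO$ have the properties in Lemma~\ref{random}. For small $h\in X$ take $\mu'\in\partial F(w+h)$ and $\mu''\in\partial F(w+\Pi_jh)$. By convexity,
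$$\la\mu''-\mu,h-\Pi_jh\ra\le R(h)-R(\Pi_jh)\le\la\mu'-\mu,h-\Pi_jh\ra .$$
Since $\|\Pi_jh\|\le\|h\|$, Lemma~\ref{key} gives
\begin{equation}\label{approx}
|R(h)-R(\Pi_jh)|\le c\,2^{-\beta j}\|h\|^2 .
\end{equation}
By Lemma~\ref{random}(i), there are symmetric operators $Q_j:X\to X^*$ of finite rank with $R(\Pi_jh)=\frac12\la Q_jh,h\ra+o(\|h\|^2)$. By \eqref{approx} and homogeneity, they form a Cauchy sequence. Their limit $Q$ satisfies $\|Q-Q_j\|\le c\,2^{-\beta j}$. Consequently
$$\limsup_{h\to0}\frac{|R(h)-\frac12\la Qh,h\ra|}{\|h\|^2}\le c\,2^{-\beta j}\qquad\text{for every }j .$$
So the restriction of $F$ to $X$ has a second-order Fr\'echet expansion at $w$.

By \eqref{strong}, the optimal control $u(\cdot)$ is single-valued and continuous on $\cD$. By \eqref{strong} and Lemma~\ref{key},
$$\|u(w+h)-u(w)\|_2\le c\|h\|,$$
$$\|u(w+h)-u(w+\Pi_jh)\|_2^2\le\tfrac2\rho\la\mu'-\mu'',h-\Pi_jh\ra\le c\,2^{-\beta j}\|h\|^2 .$$
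Apply Stepanov's theorem on the translates of $X_j$, conditioning as in Lemma~\ref{random}(i). In view of the first estimate, each map $h\mapsto u(w+\Pi_jh)$ is differentiable at $0$, almost surely on the event $w\in\cO$. By the second estimate their derivatives converge in norm. As above, the limit is the Fr\'echet derivative of $u(\cdot)$ at $w$.

Let $N_0$ be the Borel set of points of $\cD\cap X$ at which the expansion of $F$ or the differentiability of $u(\cdot)$ fails. We have proved that $\PP(w_0+Z\in N_0\cap\cO)=0$ for every $w_0\in X$, and the law of $Z$ does not depend on $w_0$. Applying the right inverse of $\cT$ to $Z$, we see that $\cT^{-1}(N_0\cap\cO)$ is Haar null in $W$. Countably many balls $\cO$ cover $\cD$, so $N=\cT^{-1}(N_0)$ is Haar null.

For $\omega\in W_0\setminus N$, assertions (i) and (ii) follow by composition with $\cT$ and from Lemma~\ref{conseq}. The optimal trajectory in the original coordinates is $\Phi(\cT\omega+Su)$, which gives (iii).
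\end{proof}

\begin{theorem}\label{T2}
Suppose that {\rm(A1)} and {\rm(A2)} hold and $2<p<\infty$. There is a Haar null set $N\subset W\times U$ such that assertions {\rm(i)} and {\rm(ii)} of Theorem~\ref{T1} hold for every $(\omega,\eta)\in(W_0\times U)\setminus N$.
\end{theorem}

\begin{proof}
We are in case (b). The first paragraph of the preceding proof uses only Lemmas~\ref{random} and~\ref{key}, so it applies without change. Let $N_0$ be the Borel set of pairs $(w,\eta)\in(\cD\cap X)\times U$ for which the restriction of $F(\cdot,\eta)$ to $X$ has no second-order Fr\'echet expansion at $w$. Then
$$\PP\big((w_0+Z,\eta_0+Y)\in N_0\cap(\cO\times U)\big)=0\qquad\text{for all }(w_0,\eta_0)\in X\times U.$$
Cover $\cD$ by countably many balls, pass to $W\times U$ by the right inverse of $\cT$, and apply Lemma~\ref{conseq}.
\end{proof}

The proofs also identify the Hessian. In the variable $w$ it is the norm limit, at a geometric rate, of the ordinary Hessians obtained by allowing only changes of $\dot w$ which are constant on the intervals of level $j$. We do not know whether assertion (i) of Theorem~\ref{T1} holds for every fixed $\eta$ without (A3).

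\section{Illustrative examples}

As a first application, take the vehicle $\dot x_1=x_2+\theta_1$, $\dot x_2=u+\theta_2$ of \cite{AYY} with terminal cost $|x(1)|^2$. Impose the pointwise constraints $|u|\le1$, $|x_1|\le1$ and $|x_2|\le1$. A parameter is regular if some admissible control keeps the state inside the open square. Theorem~\ref{T1} applies to the running cost $u^2+|u|$, and Theorem~\ref{T2} applies to the running cost $0$.

\medskip
The three examples below concern sharpness. In all of them $n=1$. In the first two, $\dot x=u+\theta$ and $g=0$. We identify $(\alpha,\theta)$ with $w=\alpha+\int_0^{(\cdot)}\theta\,dt$, and write $V(w)$ for $V(w,0)$. For a function $f$, put $\Delta f(w;h)=f(w+h)+f(w-h)-2f(w)$. The expansion \eqref{exp} implies
\begin{equation}\label{second}
\Delta f(w;h)=\la Qh,h\ra+o(\|h\|^2).
\end{equation}

\begin{ex}\label{E1}\emph{(Both theorems fail for $1\le p\le2$.)}
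Let $L=u^2/2$ if $x\le0$, and $L=+\infty$ otherwise. Assumptions (A1)--(A3) hold, and every $w$ with $w(0)<0$ is regular. By the Cauchy--Schwarz inequality,
\begin{equation}\label{low}
V(w)\ge\frac{\max\{w(t),0\}^2}{2t}\qquad(0<t\le1).
\end{equation}
Let $\|w_0\|\le1/100$. By the Hardy--Littlewood theorem, the points $\tau\in[1/2,3/4]$ such that $|w_0(t)-w_0(\tau)|\le|t-\tau|$ for all $t$ form a set of length at least $1/5$. For such a $\tau$ put $Z_\tau(t)=1-8|t-\tau|$ and $w=w_0+Z_\tau$. Then
$$w(0)<0,\qquad\lambda:=w(\tau)/\tau\in[1,3],\qquad7|t-\tau|\le w(\tau)-w(t)\le9|t-\tau| .$$
For small $s>0$ define $h$ by $h(0)=0$ and $\dot h=6\cdot\mathbf 1_{[\tau,\tau+s]}$. The control $-\lambda\mathbf 1_{[0,\tau]}$ is feasible for $w$, $w\pm h$ and $w-2h$. It attains the bound \eqref{low} with $t=\tau$, so $V=\lambda^2\tau/2$ at these four points. Using \eqref{low} with $t=\tau+s$, we get
$$V(w+2h)\ge\frac{(\lambda\tau+3s)^2}{2(\tau+s)}\ge\frac{\lambda^2(\tau+s)}2\ge V(w)+\frac s2 .$$
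Thus $\Delta V(w;2h)-4\Delta V(w;h)\ge s/2$, while $\|h\|^2=36s^{2/p}\le36s$. By \eqref{second}, $V$ has no expansion at $w$.

Suppose that the set $N$ of regular points without an expansion were Haar null, with an associated random vector $Z$. After conditioning on a small ball and translating, we may assume $\|Z\|\le1/100$. Fubini's theorem then gives
$$0=\int_{1/2}^{3/4}\PP(Z_\tau+Z\in N)\,d\tau\ge\frac15,$$
a contradiction. Finally, $V(w,\eta)=V(w-S\eta)-\|\eta\|_2^2/2$, and $S$ maps $U$ continuously into $X$. A random vector $(Z,Y)$ for the exceptional set in $W\times U$ would give the random vector $Z-SY$ for $N$. So that set is not Haar null either.
\end{ex}

\begin{ex}\label{E2}\emph{(Smooth noises can be exceptional.)}
Let $2<p<\infty$ and $L=u^2/2+|x|$. Every parameter is regular, and Theorem~\ref{T1} applies. We show that $V$ has no expansion at any $w\in C^2$ with $\|w\|_{C^2}<10^{-3}$.

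A control is optimal if and only if $u(t)=-\int_t^1\xi\,ds$ for a measurable selection $\xi(t)\in\partial|\cdot|(x(t))$. In that case $\ddot x=\ddot w+\xi$. Suppose that $x(t_0)\ne0$ for some $t_0\in[1/4,3/4]$. Move from $t_0$ in a direction in which the derivative of $|x|$ is nonnegative. Along the way $|x|$ has second derivative at least $1/2$, so $|x(t)|\ge(t-t_0)^2/4$. It follows that $\int_0^1|x|\,dt\ge1/768$, contrary to $V(w)\le\|w\|_\infty<10^{-3}$. Hence $x=0$ and $\xi=-\ddot w$ on $[1/4,3/4]$.

Let $h$ be smooth, with support in $(1/4,3/4)$ and $|\ddot h|\le1/2$. The controls $u\mp\dot h$ satisfy the optimality condition for $w\pm h$ with the same state $x$. So $\Delta V(w;h)=\|\dot h\|_2^2$. If an expansion existed, we would have $\la Qh,h\ra=\|\dot h\|_2^2$ for all smooth $h$ with such support. Rapidly oscillating $h$ show that $Q$ is then not compact, which contradicts Lemma~\ref{conseq}.

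A Gaussian measure with full support on $C^2$ is nondegenerate on $X$ and charges this set of points. Thus the exceptional set in Theorem~\ref{T1} need not be Gaussian null, that is, null for every nondegenerate Gaussian measure.
\end{ex}

\begin{ex}\label{E3}\emph{(Convexity and continuity on $\cC$ are not enough.)}
Let $2<p<\infty$. For $l\ge2$ put
$$\phi_l(t)=\sqrt2\sin(\pi lt),\qquad a_l(w)=-\int_0^1w\dot\phi_l\,dt,\qquad b_l=\frac1{l^{3/2}\log l},$$
and let $f(w)=\sum_lb_l|a_l(w)|$. Since $\sum_ll^2b_l^2<\infty$, Bessel's inequality shows that $f$ is a continuous seminorm on $\cC$. For $w\in X$ we have $a_l(w)=\int_0^1\dot w\phi_l\,dt$. We claim that the points at which $f|_X$ has no expansion do not form a Haar null set.

First, there is no expansion at $w$ if $\liminf_l|a_l(w)|/b_l=0$. Indeed, if $|a_l(w)|\le sb_l$ and $h=2sb_l\int_0^{(\cdot)}\phi_l\,dt$, then
$$\Delta f(w;h)\ge2sb_l^2\ge\|h\|^2/(4s).$$
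As $s$ can be arbitrarily small, this contradicts \eqref{second}.

Let $Z$ be any random vector in $X$. After conditioning we may assume that it is bounded. The numbers $\sigma_l=b_l+2(\EE\,a_l(Z)^2)^{1/2}$ are square summable, and $\PP(|a_l(Z)|\le\sigma_l)\ge3/4$. Since $\sum_lb_l^{2/3}=\infty$, H\"older's inequality gives $\sum_lb_l/\sigma_l=\infty$. Hence, with positive probability,
\begin{equation}\label{div}
\sum_{l:\,|a_l(Z)|\le\sigma_l}b_l/\sigma_l=\infty .
\end{equation}
Otherwise this sum would be bounded on an event of probability $1/2$, and integration over that event would give $\sum_lb_l/\sigma_l<\infty$.

Let $\tau_l$ be uniform on $[-1,1]$ and independent of each other and of $Z$. By Khintchine's inequality, $Z'=\sum_l\sigma_l\tau_l\int_0^{(\cdot)}\phi_l\,dt$ defines a random vector in $X$. Fix a value of $Z$ satisfying \eqref{div}, and let $0<s\le1$. For each $l$ occurring in \eqref{div}, the event $|a_l(Z+Z')|\le sb_l$ has probability at least $sb_l/(2\sigma_l)$. These events are independent, so infinitely many of them occur almost surely. Hence $f|_X$ has no expansion at $Z+Z'$ with positive probability. By Fubini's theorem the same holds at $w_0+Z$ for some fixed $w_0$, and the claim follows.
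\end{ex}

\end{document}
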